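# Instance-Optimal Gaussian Differentially Private $e$-values: Power Envelope, Construction, and an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical way to release an $e$-value under Gaussian differential privacy ($\mu$-GDP) loses $\Delta^2/(2\mu^2)$ units of expected log-evidence on every dataset, where $\Delta$ is the worst-case sensitivity. This paper asks how much evidence can be kept on each individual dataset, and whether one mechanism can keep that much on all of them. For a fixed significance level, a one-bit test attains an explicit power envelope. We construct a single, exactly $\mu$-GDP $e$-value that follows this envelope across datasets and significance levels, with no bound on sensitivity or output range. Apart from an additive term, its only cost is that each privacy distance $r$ is shortened by $O(\sqrt{\log\log r})$. We prove that this order is necessary. The expected log-growth is governed by the Moreau envelope of the log $e$-value, with cost $r^2/2-(1+o(1))r\sqrt{2\log r}$, and both terms are sharp.

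## 1 Introduction

Differential privacy limits what a published statistic can reveal about any one record (Dwork et al., 2006). Its Gaussian form, $\mu$-GDP, requires that two neighboring datasets be as hard to distinguish as two unit-variance normal laws whose means differ by $\mu$ (Dong et al., 2022). Most mechanisms meet this requirement by scaling their noise to the largest effect that a record can have on any dataset.

For $e$-values this worst-case scaling is especially costly, because noise must be offset by a downward bias. Kuang, Gang and Xia (2026) identify the canonical $\mu$-GDP release

$$Ee^{-\xi},\qquad \xi\sim\mathcal N\big(\Delta^2/(2\mu^2),\,\Delta^2/\mu^2\big),$$

where $\Delta$ is the global sensitivity of $\log E$. The bias is quadratic in $\Delta$ and is paid on every dataset, even when $\Delta$ is determined by samples that look nothing like the observed one.

This leaves open which part of the bias is forced by privacy at the dataset in hand. In this paper, we identify that part and construct one private $e$-value that loses little more on every dataset. We also determine the order of the excess that any such universal release must pay.

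### 1.1 Related Work

Csillag and Mesquita (2025) introduced biased multiplicative noise for $e$-values. Kuang et al. (2026) developed it under GDP and calibrated the rejection threshold to the noise. Both constructions depend on global sensitivity. Jacobsen et al. (2026) found the optimal growth rate of pure-DP $e$-values for simple hypotheses and independent records, and Chen et al. (2026) gave near-optimal GDP tests for simple and monotone likelihood ratio hypotheses. Those guarantees average over a model. Ours hold at each dataset for a given, arbitrary $e$-value.

A separate literature adapts noise to the dataset. It includes smooth sensitivity (Nissim et al., 2007; Bun and Steinke, 2019), inverse sensitivity (Asi and Duchi, 2020), and the shifted inverse mechanism (Fang et al., 2022; Linder et al., 2025). The closest result is the GDP shifted inverse mechanism of Steinke and Steinke (2025, Theorem 3.5), from which we take the idea of using noisy binary search. The inverse sensitivity guarantees depend on the output range, and none of these methods is designed to preserve the expectation bound of an $e$-value. Their analyses also give up at least a constant factor in the privacy parameter. In our problem such a factor changes the leading term of the loss.

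### 1.2 Our Contributions

1. **A universal private $e$-value.** One mechanism follows the power envelope at every dataset, up to a distance discount of order $\sqrt{\log\log r}$ and an additive term. All constants are absolute.

2. **A matching lower bound.** The discount must be at least $(2\sqrt2-o(1))\sqrt{\log\log r}$, although no discount is needed for a significance level fixed in advance.

3. **Sharp expected log-growth.** We determine the first two terms of the best attainable cost function. We also show that the canonical loss $\Delta^2/(2\mu^2)$ can be replaced, to first order, by its value for the slope at the observed dataset.

4. **A capping technique.** We convert a mechanism that uses a small part of the privacy budget into one whose tails decay at the full Gaussian rate, without exceeding the budget.

### 1.3 Organization

Section 2 fixes notation. Section 3 states the envelope and the optimality results, and Section 4 gives the mechanism. Section 5 treats an example, and Section 6 discusses limitations. Proofs are in Appendix A.

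## 2 Preliminaries

### 2.1 Differential Privacy Framework

Datasets are elements $x,y$ of $\mathcal X^n$, with Hamming distance $d$. The *privacy distance* from $x$ to $y$ is $\rho_x(y)=\mu d(x,y)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

Two laws $P,Q$ are *$\gamma$-close* if

$$Q(S)\le\Phi\big(\Phi^{-1}(P(S))+\gamma\big)\quad\text{for all events }S.$$

Taking complements shows that this relation is symmetric. A mechanism is $\mu$-GDP if its output laws are $\mu$-close whenever $d(x,y)=1$. We use three facts from Dong et al. (2022).

- The output laws of a $\mu$-GDP mechanism at $x$ and $y$ are $\rho_x(y)$-close (group privacy).
- Closeness parameters add in squares under adaptive composition and do not increase under post-processing.
- Laws that are $\gamma$-close have Kullback–Leibler divergence at most $\gamma^2/2$.

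Write $I=\phi\circ\Phi^{-1}$. This function is concave, symmetric about $1/2$, and satisfies $\frac34\min(w,1-w)\le I(w)\le\frac25$. Since $(\Phi^{-1})'=1/I$, a family of laws has $P_\theta$ and $P_{\theta'}$ $\gamma|\theta-\theta'|$-close for all $\theta,\theta'$ if and only if each $P_\theta(S)$ is absolutely continuous in $\theta$ and

$$|\dot P_\theta(S)|\le\gamma I(P_\theta(S))\quad\text{for almost every }\theta.\tag{1}$$

### 2.2 $e$-value

An $e$-value is a nonnegative statistic whose null expectation is at most one (Ramdas and Wang, 2025). A *privatization* of $E$ is a nonnegative $\mu$-GDP mechanism $E^{\rm DP}$ such that

$$\mathbb E\,E^{\rm DP}(x)\le E(x)\quad\text{for every }x.$$

Here and below, probabilities and expectations refer only to the mechanism's randomness. A privatization is an $e$-value for every null hypothesis for which $E$ is one. Conversely, every private $e$-value is a privatization of its own conditional mean.

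We assume that $E$ is finite and $\inf E>0$. If $\inf E=0$, the bound in Proposition 1(i) below shows that the only privatization is zero. We also assume that the infima of $E$ over Hamming balls are measurable functions of the center, which is automatic for countable $\mathcal X$.

Put

$$\Lambda(v)=-\log\bar\Phi(v),\qquad \ell(r)=\sqrt{\log\log(e^e+r)}.$$

On $[0,\infty)$, the function $\ell$ is increasing, concave and subadditive, with $\ell\ge1$. We will use

$$\Lambda(v)\ge\tfrac12v_+^2,\qquad \Lambda(v-1)\le\tfrac12v_+^2+1.\tag{2}$$

The second bound follows from $\bar\Phi(v-1)\ge\phi(v)$ for $v\ge1$ and $\bar\Phi(v-1)\ge1/2$ otherwise. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Instance-Optimal $\mu$-GDP $e$-values

We first describe what privacy permits at one dataset. We then determine how closely a single release can follow this benchmark, in probability and in expected logarithm.

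### 3.1 The Power Envelope

A private $e$-value cannot often be large at $x$ if some nearby dataset carries little evidence. To quantify this, define

$$\beta_\alpha(x)=\inf_y\Phi\Big(\Phi^{-1}\big(\alpha E(y)\wedge1\big)+\rho_x(y)\Big).$$

For a nonnegative *discount function* $s$, also define

$$F_s(x,u)=\inf_y\Big\{\log E(y)+\Lambda\big(\rho_x(y)-s(\rho_x(y))-u\big)\Big\}.$$

**Proposition 1.** *Every privatization satisfies the following at every $x$.*

*(i) $\mathbb P(E^{\rm DP}(x)\ge1/\alpha)\le\beta_\alpha(x)$ for all $\alpha>0$. For each fixed $\alpha$, some privatization attains equality at all $x$.*

*(ii) $\mathbb P(\log E^{\rm DP}(x)>F_0(x,u))\le\Phi(u)$ for all $u\in\mathbb R$.*

*(iii) $\mathbb E\log E^{\rm DP}(x)\le\inf_y\{\log E(y)+\rho_x(y)^2/2\}$.*

These bounds are routine consequences of group privacy. The test in (i) combines the description of private tests in Awan and Vadhan (2023) with the extension formula of McShane (1934).

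The number $F_0(x,u)$ is the largest log-evidence that a privatization can deliver at $x$ with probability $\Phi(u)$. The bound in (iii) is the Moreau envelope of $\log E$. It explains the canonical bias: if $\log E$ falls at rate $\Delta$ away from $x$, one minimizes $-\Delta d+\mu^2d^2/2$, whose minimum over real $d$ is $-\Delta^2/(2\mu^2)$.

### 3.2 One Release for All Datasets and Levels

The optimizer in Proposition 1(i) takes only the values $0$ and $1/\alpha$. It is useless at smaller significance levels. Our main result gives one release that does not depend on $\alpha$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\mathcal X$, $n$, $\mu>0$ and $E$, some privatization satisfies*

$$\mathbb P\Big(\log E^{\rm DP}(x)\ge F_{C\ell}(x,u)-C-2u\Big)\ge\Phi(u)\qquad\text{for all }x\text{ and all }u\ge0.$$

Inside $\Lambda$, the privacy distance and the confidence parameter $u$ have the same coefficients as in the upper bound. The discount grows very slowly, and the next theorem shows that its growth is unavoidable.

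**Theorem 2.** *Fix $\mu>0$, $K<\infty$ and a nondecreasing discount function $s$. Suppose that for every finite $\mathcal X$, every $n$ and every positive $E$, some privatization satisfies*

$$\mathbb P\big(\log E^{\rm DP}(x)\ge F_s(x,0)-K\big)\ge\tfrac12\qquad\text{for all }x.$$

*Then*

$$\liminf_{r\to\infty}\frac{s(r)}{\sqrt{\log\log r}}\ge2\sqrt2.$$

Thus the optimal discount has order $\sqrt{\log\log r}$. It is the price of publishing a measure of evidence instead of a decision at one level.

**Remark 1.** The proof of Theorem 2 uses validity only through $\mathbb P(E^{\rm DP}(y)\ge1/\alpha)\le\alpha E(y)$. It therefore also covers private $p$-values that satisfy this bound, including those obtained by calibrating thresholds to the noise.

### 3.3 Expected Log-Growth

Rare small outputs matter for the expected logarithm. They produce a larger second-order term, whose constant we identify.

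**Theorem 3.** *(i) The privatization in Theorem 1 can be chosen to satisfy, for every $x$,*

$$\mathbb E\log E^{\rm DP}(x)\ge\inf_y\{\log E(y)+\psi(\rho_x(y))\}-C,$$

*where*

$$\psi(r)=\frac{r^2}2-r\sqrt{2\log(1+r)}-Cr\ell(r).$$

*(ii) Let $\psi_\gamma(r)=r^2/2-\gamma r\sqrt{2\log(1+r)}$ with $0\le\gamma<1$. For every $\mu>0$ and $K$, there are $n$, $E$ and $x$ such that every privatization has*

$$\mathbb E\log E^{\rm DP}(x)\le\inf_y\{\log E(y)+\psi_\gamma(\rho_x(y))\}-K.$$

The same release competes with mechanisms that are tailored to one dataset.

**Corollary 1.** *For each $\gamma\in(0,1)$ there is $C_\gamma$, depending only on $\gamma$, such that*

$$\mathbb E\log E^{\rm DP}(x)\ge\mathbb E\log E'(x)-C_\gamma$$

*for every $x$ and every $\gamma\mu$-GDP privatization $E'$ of $E$.*

It also replaces global sensitivity by the downward slope at the observed dataset,

$$\Delta(x)=\sup_{y\ne x}\frac{(\log E(x)-\log E(y))_+}{d(x,y)}\le\Delta.$$

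**Corollary 2.** *With $\sigma=\Delta(x)/\mu$,*

$$\mathbb E\log E^{\rm DP}(x)\ge\log E(x)-\frac{\sigma^2}2-C\{1+\sigma\ell(\sigma)\}.$$

No stability assumption on $\Delta(x)$ is needed.

## 4 A Capping Algorithm for $e$-values

The mechanism must locate the envelope, whose position and local scale are both private. Spending a fixed share of the budget on this search would reduce the coefficient of $r^2/2$. We avoid that loss by using a low-budget pilot for the center of the output law and imposing the tails directly.

Set $\epsilon=1/25$. The absolute constants $M,A,B,C_0$ below are chosen sufficiently large, in that order.

### 4.1 Candidates and Their Scores

Define $\kappa$ by $\kappa(0)=0$ and

$$\kappa'(r)=\begin{cases}1,&r\le0,\\ 1+(r-B\ell(r))_+,&r>0.\end{cases}$$

Whatever the value of $B$,

$$1\le\kappa'(r)\le1+r_+,\qquad\kappa'(r+v)\le\kappa'(r)+v\quad(v\ge0).\tag{3}$$

Let $\rho$ be a nonnegative function on $\mathcal X^n$ with finitely many values. The mechanism uses $\rho=\rho_x$, and the privacy proof uses interpolations between such functions. Put

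$$H(v)=\inf_y\{\log E(y)+\kappa(\rho(y)+v)\}=\min_r\{L_r+\kappa(r+v)\},$$

where $r$ ranges over the values of $\rho$ and $L_r=\inf\{\log E(y):\rho(y)=r\}$. This is an increasing bijection of $\mathbb R$ with slope at least one. Let $z=H^{-1}$.

For each integer $j\ge0$, let $W(j)>0$ solve

$$H(W(j))-H(-W(j))=2^{j+1}.$$

Then $W$ is increasing and $W(0)\le1$.

A *candidate* is a pair $c=(j,t)$ with scale $j\ge0$ and position $t\in2^j\mathbb Z$. Its score is

$$R(c)=\max\Big\{-z(t),\ \ z(t+2^j),\ \ \sup_{m=1,2,\dots}\big[\sqrt m-z(t+m2^j)\big]\Big\}.$$

The first two terms require the interval $[t,t+2^j]$ to lie near $H(0)$. The third penalizes scales that are too fine, and it is what removes the dependence on the output range.

**Lemma 1.** *The scores are positive and finite, and the following hold.*

*(i) Each $R(c)$ and each $W(j)$ is 1-Lipschitz in $\rho$ for the supremum norm.*

*(ii) At each scale, at most $4u^2+1$ candidates have $R(c)\le u$.*

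*(iii) If $W(j+1)\ge1$, some candidate of scale $j$ has $R(c)\le W(j)+3$.*

### 4.2 The Pilot Selector

We use the following result on noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2024). There are an absolute constant $A_0$ and an algorithm with this property. Given coins with unknown heads probabilities $0=q_0\le\dots\le q_N=1$, where $N\ge2$, it makes at most $A_0\log_2N$ adaptive flips and returns $i\in\{0,\dots,N-1\}$. With probability at least $0.95$, the output satisfies $q_i\le3/4$ and $q_{i+1}\ge1/4$.

Put $J_0=0$, and for $k\ge1$ and $j\ge0$ put

$$J_k=2^{4^k},\qquad\tau_k=M2^k,\qquad a_j=A\sqrt{\log_2(j+2)}.$$

**Algorithm 1: The Pilot Selector.** *Input:* $\rho$. All noise variables are independent.

1. Find the first $k\ge1$ with $W(J_k)+\mathcal N(0,2^k/\epsilon^2)\ge2\tau_k$.
2. Run noisy binary search on coins indexed by $J_{k-1},\dots,J_k$, and call its output $j$. The first coin always shows tails and the last always shows heads. Any other coin $i$ shows heads when $W(i)+\mathcal N(0,\tau_k^2)\ge2\tau_k$.
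3. Draw a candidate $c$ of scale $j$ with probability proportional to $e^{-\epsilon R(c)}$, as in McSherry and Talwar (2007).
4. Return $c$ if $R(c)+\mathcal N(0,\epsilon^{-2})\le a_j/2$. Otherwise return a failure symbol.

Let $b(c)$ be the probability that the pilot returns $c$.

**Lemma 2.** *(i) The pilot's laws at $\rho$ and $\rho'$ are $4\epsilon\|\rho-\rho'\|_\infty$-close.*

*(ii) The candidates with $R(c)<a_j$ have total $b$-mass at least $3/4$.*

*(iii) If $R(c)\ge a_j$, then $b(c)\le\exp(-\epsilon^2a_j^2/8)$.*

### 4.3 Capping the Tails

The pilot's tails are too heavy to give a valid $e$-value at the required level. Define the cap

$$h(c)=\begin{cases}+\infty,&R(c)<a_j,\\[2pt] (j+2)^{-2}R(c)^{-4}\exp\{-(R(c)-a_j)^2/2\},&R(c)\ge a_j.\end{cases}$$

**Algorithm 2: The Capped GDP $e$-value.** *Input:* $E$, $\mu$ and the dataset $x$.

1. Form $b$ and $h$ for $\rho=\rho_x$.
2. Choose $\lambda\in[1,4/3]$ so that the numbers $p(c)=\min\{\lambda b(c),h(c)\}$ sum to one.
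3. Draw $c=(j,t)$ from $p$ and return $E^{\rm DP}(x)=e^{t-C_0}$.

By Lemma 2(ii), $\lambda$ exists and is unique.

**Remark 2.** Taking a minimum of densities and renormalizing is a known way to extend private mechanisms (Borgs et al., 2018). Here the normalizer sits inside the minimum. It therefore adds no privacy loss in the capped tails, where the budget is nearly exhausted.

**Proposition 2.** *Algorithm 2 is $\mu$-GDP. The excess score $U=(R(c)-a_j)_+$ of its candidate satisfies $\mathbb P(U>u)\le\bar\Phi(u)$ for all $u\ge0$.*

**Proposition 3.** *Algorithm 2 satisfies $\mathbb E\,E^{\rm DP}(x)\le E(x)$. Moreover, almost surely,*

$$\log E^{\rm DP}(x)\ge\inf_y\Big\{\log E(y)+\tfrac12\big(\rho_x(y)-U-C\ell(\rho_x(y))\big)_+^2\Big\}-2U-C.\tag{4}$$

## 5 A Mixture Example

To test whether $n$ coin flips are fair, mix the likelihood ratio over a uniform prior. If $S$ flips are heads, this gives

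$$E(x)=\frac{2^n}{(n+1)\binom nS}.$$

The global sensitivity is $\log n$, attained at the extreme values of $S$. The canonical mechanism therefore loses $(\log n)^2/(2\mu^2)$ on every sample.

The function $\log E$ is convex in $S$, with subgradient $\log\{S/(n-S)\}$ for $0<S<n$. Hence $\Delta(x)\le\log3$ whenever $S/n\in[1/4,3/4]$. By Corollary 2, Algorithm 2 loses an amount bounded in $n$ on all these samples.

For $S/n=1/2+\delta$ with $\delta\to0$, Stirling's formula gives

$$\log E=(2+o(1))n\delta^2-\tfrac12\log n+O(1).$$

At fixed $\mu$, the canonical release has positive expected logarithm only beyond $|\delta|\sim\log n/(2\mu\sqrt n)$. Algorithm 2 keeps the non-private boundary $|\delta|\sim\frac12\sqrt{(\log n)/n}$. In this example one could also privatize $S$ directly, but Algorithm 2 does not need a low-sensitivity sufficient statistic to exist.

## 6 Discussion

The evidence that survives GDP at a dataset is governed by an infimal convolution of $\log E$ with a nearly quadratic function of privacy distance. One mechanism follows this benchmark everywhere, and the smallest distance discount that permits this has order $\sqrt{\log\log r}$.

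The result is information-theoretic. Algorithm 2 uses the infima of $E$ over Hamming balls and the exact law of the pilot, and we make no claim about running time. Its constants are large, so the canonical mechanism remains preferable when $\Delta/\mu$ is moderate. We have also not determined the optimal constant in the discount. Theorem 2 shows that it is at least $2\sqrt2$.

## Appendix A: Technical Proofs

Throughout, $T=\log E^{\rm DP}$. Sections A.6–A.9 analyze the algorithm and do not use Sections A.1–A.5.

### A.1 Proof of Proposition 1

Markov's inequality at $y$ gives $\mathbb P(E^{\rm DP}(y)\ge1/\alpha)\le\alpha E(y)\wedge1$. Group privacy then gives the bound in (i).

For equality, output $1/\alpha$ with probability $\beta_\alpha(x)$, and zero otherwise. Taking $y=x$ shows that the mean is at most $E(x)$. The function $\Phi^{-1}(\beta_\alpha(x))$ is either $\mu$-Lipschitz in $x$ or identically $+\infty$, so the mechanism is $\mu$-GDP.

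Rearranging shows that $\beta_{e^{-t}}(x)\ge\Phi(u)$ if and only if $t\le F_0(x,u)$. Letting $t$ decrease to $F_0(x,u)$ proves (ii).

For (iii), let $P_x$ be the output law at $x$. The variational inequality for relative entropy gives

$$\mathbb E\,T(x)\le\log\mathbb E\,e^{T(y)}+{\rm KL}(P_x\|P_y)\le\log E(y)+\rho_x(y)^2/2.\qquad\square$$

### A.2 Proof of Theorem 1

By Propositions 2 and 3, Algorithm 2 is a privatization, and $U\le u$ with probability at least $\Phi(u)$. The right side of (4) is decreasing in $U$, so on this event we may replace $U$ by $u$. Now apply $\frac12v_+^2\ge\Lambda(v-1)-1$ and increase $C$, using $\ell\ge1$. $\square$

### A.3 Proof of Theorem 2

Let $r$ be large and abbreviate $s=s(r)$. We may assume $s\le3\sqrt{\log\log r}$. Put $n=\lfloor r/\mu\rfloor$ and $N=\lceil\log r\rceil$, and let $J$ be the largest integer with $2N^J\le n$. Then $\log J\sim\log\log r$.

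Choose an integer $k$ such that $w=\mu k$ lies in $[s/2+2,\ s/2+2+\mu]$. Set $r_j=\mu N^j$ and $v_j=r_j-w$ for $1\le j\le J$. For large $r$ we have $k\le N$ and $v_j\ge\max(s,r_j/2)$.

Take $\mathcal X=\{0,1\}^J$, let $S_j(x)$ be the sum of the $j$th coordinates of the records, and define

$$\log E(x)=\min\Big(\{0\}\cup\big\{-\tfrac12(v_j+4)^2:\ S_j(x)=0\big\}\Big).$$

The distance from $x$ to the set $\{S_j=0\}$ is exactly $S_j(x)$.

Let $x_0$ contain $N^j$ copies of the $j$th unit vector for each $j$, with all other records zero. Obtain $x_j$ by replacing $k$ copies of the $j$th unit vector by their complements. Then $\rho_{x_0}(x_j)=w$, and

$$\mu S_j(x_j)=v_j,\qquad\mu S_i(x_j)=r_i+w\ge v_i+4+s\quad(i\ne j).$$

All privacy distances are at most $r$, so all discounts are at most $s$. By (2), a dataset $y$ whose log $e$-value is zero or is set by an index $i\ne j$ contributes a nonnegative term to $F_s(x_j,0)$. Every other $y$ contributes at least

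$$-\tfrac12(v_j+4)^2+\tfrac12(v_j-s)^2\ge-(s+4)r_j-8.$$

For large $r$, the hypothesis therefore gives $T(x_j)\ge-(s+5)r_j$ with probability at least $1/2$.

In the other direction, (2) gives

$$F_0(x_j,-1)\le-\tfrac12(v_j+4)^2+\tfrac12(v_j+2)^2+1\le-r_j.$$

By Proposition 1(ii), $\mathbb P(T(x_j)>-r_j)\le\Phi(-1)<1/6$. Hence

$$\mathbb P\big(T(x_j)\in[-(s+5)r_j,\,-r_j]\big)\ge1/3.$$

These $J$ intervals are disjoint because $N>s+5$. By group privacy, each has probability at least $\bar\Phi(w+1)$ at $x_0$. Thus

$$\log J\le\Lambda(w+1)\le\tfrac12(w+2)^2+1.$$

Since $s\ge2w-4-2\mu$, we conclude that $s\ge(2\sqrt2-o(1))\sqrt{\log\log r}$. $\square$

### A.4 Proof of Theorem 3

(i) For $r,w\ge0$ we have $\frac12(r-w)_+^2\ge r^2/2-rw$. Take the constant in $\psi$ at least one larger than that in (4). Then

$$T(x)\ge\inf_y\{\log E(y)+\psi(\rho_x(y))\}-\sup_{r\ge0}r\big\{U-1-\sqrt{2\log(1+r)}\big\}-2U-C.$$

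The expression in the supremum is positive only when $U>1$ and $r<e^{(U-1)^2/2}$. The supremum is therefore at most $Ue^{(U-1)^2/2}$. By Proposition 2,

$$\mathbb E\,Ue^{(U-1)^2/2}\le\int_0^\infty(1+u^2)\,e^{(u-1)^2/2}e^{-u^2/2}\,du<\infty.$$

Taking expectations proves (i).

(ii) Let $\mathcal X=\{0,1\}$, $x=(0,\dots,0)$ and $r=\mu n$. Set $\log E=-\psi_\gamma(r)$ at $(1,\dots,1)$, and $E=1$ elsewhere. The infimum in the statement is at least $\inf_{v\ge0}\psi_\gamma(v)$, a finite constant.

Put $s=\gamma\sqrt{2\log(1+r)}$. For large $r$, (2) gives

$$F_0(x,s+2)\le-\tfrac12r^2+rs+\tfrac12(r-s-1)^2+1\le-r/2.$$

Also $\mathbb E\,T(x)_+\le\mathbb E\,e^{T(x)}\le1$. Proposition 1(ii) now yields

$$\mathbb E\,T(x)\le1-\tfrac r2\,\bar\Phi(s+2)=1-r^{1-\gamma^2+o(1)}\longrightarrow-\infty.\qquad\square$$

### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, apply Proposition 1(iii) to $E'$ with budget $\gamma\mu$. Compare the result with Theorem 3(i), using $\sup_{r\ge0}\{\gamma^2r^2/2-\psi(r)\}<\infty$.

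For Corollary 2, fix $y$ and put $r=\rho_x(y)$ and $v=(r-U-C\ell(r))_+$. Then $\log E(y)\ge\log E(x)-\sigma r$ and $r\le v+U+C\ell(r)$.

Since $\ell$ is sublinear, $r\le2(v+U)+C$. Substituting this inside $\ell$ gives $r\le v+C(\ell(v)+U)$. Concavity and $\sigma\ell'(\sigma)\le1$ give $\sigma\ell(v)\le\sigma\ell(\sigma)+|v-\sigma|$. Consequently,

$$\begin{aligned}\tfrac12v^2-\sigma r&\ge-\tfrac12\sigma^2+\tfrac12(v-\sigma)^2-C|v-\sigma|-C\sigma\{\ell(\sigma)+U\}\\&\ge-\tfrac12\sigma^2-C\{1+\sigma\ell(\sigma)+\sigma U\}.\end{aligned}$$

Insert this in (4) and use $\mathbb E\,U\le1$. $\square$

### A.6 Proof of Lemma 1

The score is positive because $z(t+2^j)>z(t)$. By (3), $z(t)\ge\sqrt{2t}-O(1)$ as $t\to\infty$, so the score is finite.

(i) If $\|\rho-\rho'\|_\infty\le\delta$, then

$$H_\rho(v-\delta)\le H_{\rho'}(v)\le H_\rho(v+\delta).$$

Hence $z$ changes by at most $\delta$ at every point, and so does $R$. The same display gives

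$$H_{\rho'}(u+\delta)-H_{\rho'}(-u-\delta)\ge H_\rho(u)-H_\rho(-u).$$

Together with symmetry in $\rho,\rho'$, this proves the claim for $W$.

(ii) Suppose $(j,t)$ and $(j,t+m2^j)$, with $m\ge1$, both have score at most $u$. Then $\sqrt m-u\le z(t+m2^j)\le u$, so $m\le4u^2$.

(iii) Let $r$ attain the minimum defining $H(0)$. By (3),

$$H(0)-H(-1)\ge\kappa(r)-\kappa(r-1)\ge\kappa'(r)-1.$$

The assumption $W(j+1)\ge1$ bounds the left side by $2^{j+2}$. Hence, for $v\ge0$,

$$H(v)-H(0)\le\kappa(r+v)-\kappa(r)\le(2^{j+2}+1)v+v^2/2.$$

Put $u=W(j)$. The interval $[H(-u),H(u)]$ has length $2^{j+1}$, so it contains $[t,t+2^j]$ for some $t\in2^j\mathbb Z$. The first two terms of this candidate's score are at most $u$.

Since $H(0)\le t+2^{j+1}$, we obtain $H(v)\le t+2^j(v+3)^2$ for $v\ge0$. Thus $z(t+m2^j)\ge\sqrt m-3$ for $m\ge9$. For $m<9$, we have $\sqrt m-z(t+m2^j)\le3+u$. $\square$

### A.7 Proof of Lemma 2

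For fixed $\rho$, the difference $H(u)-H(-u)$ grows at most quadratically. So $W(J_k)/\tau_k\to\infty$, and Step 1 terminates almost surely. Lemma 1(ii) shows that Step 3 is well defined.

(i) Let $\delta=\|\rho-\rho'\|_\infty$. Using Lemma 1(i), we bound the closeness parameter of each step given the earlier outputs.

- Step 1 is a function of a Gaussian sequence. Its standardized mean shifts by a vector of squared length at most $\delta^2\epsilon^2\sum_{k\ge1}2^{-k}=\delta^2\epsilon^2$.
- Step 2 makes at most $A_04^k$ flips, each with parameter $\delta/\tau_k$. Its parameter is at most $\delta\sqrt{A_0}/M\le\epsilon\delta$ for large $M$.
- In Step 3, the log-odds of any nontrivial event are $2\epsilon$-Lipschitz in $\rho$. Along the unit-speed segment from $\rho$ to $\rho'$, its probability $w$ satisfies $|\dot w|\le2\epsilon w(1-w)\le3\epsilon I(w)$. By (1), the parameter is at most $3\epsilon\delta$.
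- Step 4 has parameter at most $\epsilon\delta$.

Composition gives $\sqrt{12}\,\epsilon\delta\le4\epsilon\delta$.

(ii) By Chebyshev's inequality, every noise variable in Step 1 is at most the corresponding $\tau_k$ in absolute value, except with probability $(\epsilon M)^{-2}\le0.05$. On this event the selected $k$ satisfies $W(J_k)\ge\tau_k$ and $W(J_{k-1})\le3\tau_k$. For $k=1$, the latter follows from $W(0)\le1$.

The interior coins have heads probabilities $\Phi(W(i)/\tau_k-2)$, which increase with $i$. If the search also succeeds, then $\Phi(1)>3/4$ gives

$$W(j)\le3\tau_k,\qquad W(j+1)\ge\tau_k\ge1.$$

Since $j\ge J_{k-1}$, we have $\tau_k\le2M\sqrt{\log_2(j+2)}$. For large $A$, Lemma 1(iii) therefore supplies a candidate of scale $j$ with score at most $a_j/16$.

The probability that Step 3 selects a score above $a_j/4$ is then at most

$$e^{\epsilon a_j/16}\,e^{-\epsilon a_j/8}\sum_{c\text{ of scale }j}e^{-\epsilon R(c)/2}\le Ce^{-\epsilon A/16},$$

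by Lemma 1(ii). Step 4 rejects a score of at most $a_j/4$ with probability at most $\bar\Phi(\epsilon A/4)$. Both bounds are below $0.05$ for large $A$. The four failure probabilities sum to at most $0.2$.

(iii) Step 4 accepts such a candidate with probability at most $\bar\Phi(\epsilon a_j/2)\le e^{-\epsilon^2a_j^2/8}$. $\square$

### A.8 Proof of Proposition 2

*Step 1: the cap has Gaussian tails.* For a candidate with $R=R(c)\ge a_j$, put

$$g(c)=R-a_j+4/R.$$

This is the absolute derivative of $\log h(c)$ with respect to $R$. For $A\ge4$ we have $1+g\le R$ and $g^2/2\le(R-a_j)^2/2+5$. The Mills ratio bound $\bar\Phi(g)\ge\phi(g)/(1+g)$ gives

$$h(c)\le C(j+2)^{-2}R^{-3}\,\bar\Phi(g(c)).$$

Grouping scores dyadically and using Lemma 1(ii), the sum of $R^{-3}$ over candidates of scale $j$ with $R\ge a_j$ is at most $C/A$. For large $A$, therefore,

$$\sum_{c:\ R(c)\ge a_j,\ g(c)>v}h(c)\le\epsilon\bar\Phi(v)\qquad(v\ge0).\tag{5}$$

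Since $p\le h$ and $g>R-a_j$, this proves the tail bound for $U$. It also gives

$$\sum_{R(c)\ge a_j}h(c)\le\frac\epsilon2,\qquad\sum_{R(c)\ge a_j}h(c)g(c)\le\frac{2\epsilon}5.\tag{6}$$

By Lemma 2(iii), we may further enlarge $A$ so that, for every $j$,

$$\tfrac43b(c)\le h(c)\qquad\text{whenever }R(c)\le a_j+1.\tag{7}$$

None of the requirements on $M$ or $A$ depends on $B$.

*Step 2: differentiation along a path.* For neighboring $x,x'$, set

$$\rho_\theta=(1-\theta/\mu)\rho_x+(\theta/\mu)\rho_{x'},\qquad0\le\theta\le\mu.$$

This path has speed at most one in the supremum norm. Thus $|\dot h(c)|\le h(c)g(c)$ almost everywhere on $\{R(c)>a_j\}$.

By Lemma 2(i) and (1), for almost every $\theta$,

$$\Big|\sum_{c\in S}\dot b(c)\Big|\le4\epsilon I(b(S))\tag{8}$$

holds simultaneously for all finite sets $S$ of candidates. It follows that $\sum_c|\dot b(c)|$ is uniformly bounded, and hence that (8) holds for all sets $S$.

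By (7), the function $\min\{\lambda b(c),h(c)\}$ equals $\lambda b(c)$ where $R(c)<a_j+1$. Where $R(c)>a_j$, it is a minimum of locally Lipschitz functions. So it is Lipschitz in $(\theta,\lambda)\in[0,\mu]\times[1,4/3]$.

By (6), (8) and Fubini's theorem, its sum over $c$ is Lipschitz in $\theta$, uniformly in $\lambda$. By Lemma 2(ii), that sum increases in $\lambda$ at rate at least $3/4$. The normalizer $\lambda=\lambda_\theta$ is therefore Lipschitz.

Let $\mathcal U=\{c:\lambda b(c)\le h(c)\}$ be the set of uncapped candidates. For almost every $\theta$,

$$\dot p(c)=\begin{cases}\dot\lambda\,b(c)+\lambda\dot b(c),&c\in\mathcal U,\\ \dot h(c),&c\notin\mathcal U.\end{cases}$$

Ties cause no difficulty, since two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. The sum $\sum_c|\dot p(c)|$ is uniformly bounded, so every $p(S)$ is Lipschitz and can be differentiated term by term.

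Using $\sum_c\dot p(c)=0$ and $b(\mathcal U)\ge3/4$, together with (6) and (8), we obtain

$$|\dot\lambda|\le\frac43\Big(\frac43\cdot4\epsilon\cdot\frac25+\frac{2\epsilon}5\Big)\le4\epsilon.$$

*Step 3: the privacy inequality.* We verify (1) with $\gamma=1$. By passing to complements, it suffices to treat sets with $p(S)\le1/2$. Write $w_1=p(S\cap\mathcal U)$ and $w_2=p(S\setminus\mathcal U)$.

Since $b(S\cap\mathcal U)\le w_1\le1/2$, the uncapped part satisfies

$$\Big|\sum_{S\cap\mathcal U}\dot p\Big|\le4\epsilon w_1+\tfrac{16}3\epsilon I(w_1)\le\tfrac{32}3\epsilon I(w_1)\le\tfrac12I(w_1)\le\tfrac34I\big(\tfrac43w_1\big).$$

The last inequality uses concavity and $I(1)=0$, which give

$$I\big(\tfrac43w_1\big)\ge\frac{1-4w_1/3}{1-w_1}\,I(w_1)\ge\tfrac23I(w_1).$$

For the capped part, (6) gives $w_2\le1/8$. If $w_2=0$, there is nothing to bound. Otherwise choose $v\ge0$ with $\bar\Phi(v)=4w_2$. By (5),

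$$\Big|\sum_{S\setminus\mathcal U}\dot p\Big|\le vw_2+\sum_{R(c)\ge a_j}h(c)(g(c)-v)_+\le\tfrac14\Big\{v\bar\Phi(v)+\int_v^\infty\bar\Phi\Big\}=\tfrac14\phi(v)=\tfrac14I(4w_2).$$

Adding the two bounds and using concavity once more,

$$|\dot p(S)|\le\tfrac34I\big(\tfrac43w_1\big)+\tfrac14I(4w_2)\le I(w_1+w_2).$$

By (1), the candidate laws at $x$ and $x'$ are $\mu$-close. The released value is a fixed function of the candidate, so Algorithm 2 is $\mu$-GDP. $\square$

### A.9 Proof of Proposition 3

Write $R=R(c)$. By the definition of the score,

$$H(-R)\le t<t+2^j\le H(R).\tag{9}$$

*Validity.* Put $L=\log E(x)$. Taking $y=x$ in the definition of $H$ gives $t+2^j\le L+\kappa(R)$. Candidates with $t\le L$ contribute at most one to $\mathbb E\,e^{t-L}$.

For the remaining candidates, $2^j\le\kappa(R)\le R+R^2/2$. Hence $a_j\le C_1\ell(R)$, where $C_1$ depends on $A$ but not on $B$. Choose $B=C_1+1$. As $r\to\infty$,

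$$\kappa(r)=r^2/2-(B+o(1))\,r\ell(r).$$

So there is an absolute $r_0$ such that, for all $r>r_0$,

$$r\ge C_1\ell(r),\qquad\kappa(r)\le\tfrac12(r-C_1\ell(r))^2.$$

Candidates with $R\le r_0$ contribute at most $e^{\kappa(r_0)}$. A candidate with $t>L$ and $R>r_0$ has $R\ge a_j$ and satisfies

$$p(c)e^{t-L}\le h(c)e^{\kappa(R)}\le(j+2)^{-2}R^{-4}.$$

By Lemma 1(ii), these terms have a sum bounded by an absolute constant. Hence $\mathbb E\,e^{t-L}\le e^{C_0}$ for a suitable absolute $C_0$. This is the required bound $\mathbb E\,E^{\rm DP}(x)\le E(x)$.

*The lower bound.* Let $r$ attain the minimum defining $H(-R)$. By (9),

$$L_r+\kappa(r-R)\le t<t+2^j\le L_r+\kappa(r+R).$$

Then (3) gives $2^j\le2R(1+r+R)$. For an absolute $C_2$, it follows that

$$R\le U+a_j\le U+C_2\ell(r+R).\tag{10}$$

Put $C_3=2C_2+B$. There are two cases.

If $R\le r$, then (10) gives $R\le U+2C_2\ell(r)$. Since $\kappa'(w)\ge(w-B\ell(r))_+$ on $[0,r]$,

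$$\kappa(r-R)\ge\tfrac12(r-R-B\ell(r))_+^2\ge\tfrac12(r-U-C_3\ell(r))_+^2.$$

If $R>r$, then (10) gives $R-2C_2\ell(R)\le U$. The function $v\mapsto v-2C_2\ell(v)$ is convex and negative at zero, so its positive part is nondecreasing. Therefore $(r-U-C_3\ell(r))_+=0$. Sublinearity of $\ell$ also gives $R\le2U+C$, and hence

$$\kappa(r-R)=r-R\ge-2U-C.$$

In both cases,

$$t\ge L_r+\tfrac12(r-U-C_3\ell(r))_+^2-2U-C.$$

Since $L_r$ is the infimum of $\log E(y)$ over datasets with $\rho_x(y)=r$, subtracting $C_0$ gives (4). $\square$
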